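# Stability Limits of Random Transmission Schedules against Worst-Case Bus-off Attackers in CAN Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomizing a controller's transmission times is a proposed defense against bus-off attacks in the controller area network (CAN). Tang, Shao, Song and Gupta study a transmitter that sends with probability $p$ per slot and an attacker with one attempt per message. Their condition for bounded average cost under the fastest bus-off attack is $p(1-p)>\rho_{\min}$, where $\rho_{\min}$ is the plant's critical delivery probability. We study what can be guaranteed against every causal attacker with the same budget. Bernoulli transmission achieves bounded cost on all controllable plants with at most $n$ unstable modes and $\rho_{\min}\le\rho$ if and only if $\rho<1/2$ and $p(1-p)^n>\rho(1-\rho)$. The tolerable $\rho$ is therefore about $1/(en)$. When $\rho\ge7/n$, no single schedule generated independently of the state and the collisions works for this class, even if the controller knows it in advance. For an explicit plant of order $n$, a successful schedule of this kind exists exactly when $\rho_{\min}<(1-\rho_{\min})^n$. On the same plant, a transmitter that reacts to collisions tolerates every $\rho_{\min}<1/2$. We also treat $m$ attempts per message. As in the original model, the average cost is not stopped at bus-off. The impossibility results assume a positive definite noise covariance and state weight.

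## I. Introduction

Every node on a CAN bus keeps an error counter, which rises when one of its frames is corrupted and falls when a frame is delivered. A node whose counter reaches a threshold leaves the bus. In a bus-off attack [2], a compromised node corrupts the victim's frames by sending the same identifier at the same instant. Each collision also removes a control input, so the plant can suffer long before the victim is disconnected.

Tang, Shao, Song and Gupta [1] model this situation as a game. The controller transmits independently with probability $p$ in each slot. The attacker may try once between consecutive transmissions and wants to reach bus-off quickly. Its best strategy is to fire immediately after every transmission. Under that strategy, [1] gives the sufficient condition $p(1-p)>\rho_{\min}$ for bounded average quadratic cost. This covers plants of any order with $\rho_{\min}<1/4$.

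A defender cannot choose the attacker's objective, however. The same attempts could be aimed at the plant. We ask how much instability can then be tolerated, and how much is gained by replacing Bernoulli transmission with a better random schedule.

### A. Related Works

The critical probability for independent packet losses was studied by Sinopoli et al. [3], Elia [4] and Schenato et al. [5]. Cetinkaya et al. [6] gave conditions for almost sure stabilization when the long-run fraction of maliciously dropped packets is bounded. In our setting the attacker must guess the transmission times, and the cost depends on second moments.

Random transmission times have been used against jamming in consensus problems [7]. For CAN, Adhikary et al. [8] skip and reorder control tasks to lower the success probability of a bus-off attack, while preserving performance through a common Lyapunov function. The closest stability condition that we know for the present attack model remains that of [1].

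Our hard plant has an eigenvalue cycle in the sense of Park and Sahai, who showed that such cycles govern Kalman filtering under random [9] and adversarial [10] erasures. The idea of concentrating erasures on one phase of a cycle comes from that setting. Here the defender chooses the times at random, and each transmission renews the attacker's budget.

### B. Contributions of this paper

We find the exact condition under which Bernoulli transmission protects all controllable plants with a given number of unstable modes and a given bound on $\rho_{\min}$. When it holds, one linear gain per plant works against all attackers, including those who see the state.

We then prove that, for $n$ unstable modes and $m$ attempts per message, the order $1/(mn)$ achieved by Bernoulli transmission is optimal. The comparison is with all schedules that ignore the state and the collisions and must serve the whole class of plants. For the hard plant, we also find the exact threshold among such schedules when they may be tuned to it. Collision feedback removes the dependence on $n$ for that plant.

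The attackers in our lower bounds observe only past transmission times, as in [1]. Their delays depend on the slot index, whereas [1] considers identically distributed delays. Our results do not contradict the equilibrium of [1], whose attacker is indifferent to the control cost.

### C. Outline

Section II gives the model and the main results, and Section III contains two reductions. Section IV treats Bernoulli transmission. Section V proves the lower bounds for general schedules. Section VI constructs transmission policies for the hard plant. Section VII gives numerical consequences, and Section VIII concludes.

## II. Problem Formulation

Let $\alpha_t,\beta_t\in\{0,1\}$ indicate whether the transmitter and the attacker send in slot $t\ge0$. Then $\delta_t=\alpha_t(1-\beta_t)$ indicates a delivery. The plant and the cost are

$$x_{t+1}=Ax_t+\delta_tBu_t+v_t,$$

$$J=\limsup_{N\to\infty}\frac1N\,\mathbb E\sum_{t=0}^{N-1}\left(x_t^\top Qx_t+\delta_tu_t^\top Ru_t\right).$$

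Here $x_0$ is fixed, the $v_t$ are i.i.d. $\mathcal N(0,\Sigma_v)$, and $Q,R,\Sigma_v>0$. Only the negative results use definiteness of $Q$ and $\Sigma_v$. Histories are written $\alpha^t=(\alpha_0,\dots,\alpha_t)$.

**Transmitter.** An *exogenous schedule* is a random binary sequence $\alpha$, with any law, that is independent of the noise and of the attacker's private randomness. The Bernoulli$(p)$ schedule is the i.i.d. example. Denote the transmission times by $t_1<t_2<\cdots$, put $t_0=-1$, and let $g_k=t_k-t_{k-1}$.

**Attacker.** Fix a budget $m\ge1$. After each $t_k$, the attacker may fire in at most $m$ slots up to and including the next transmission. The budget in [1] is $m=1$. The decision $\beta_t$ may depend on $(x^t,u^{t-1},\alpha^{t-1},\beta^{t-1})$ and on an independent private seed. A *timing attacker* uses only $\alpha^{t-1}$ and its seed.

**Controller.** The input $u_t$ may depend on $(x^t,\alpha^{t-1},\beta^{t-1})$. For an exogenous schedule we also allow *preview*, meaning dependence on all of $\alpha$.

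A transmission policy *secures* a plant if some controller keeps $J$ bounded uniformly over all attackers with budget $m$. It is *defeated* on the plant if some timing attacker with budget $m$ forces $J=\infty$ for every controller.

Like the infinite-horizon analysis in [1], we do not stop the system at bus-off. The negative results remain true if deliveries cease at bus-off, since a controller can compute the counter and use zero inputs from then on.

For a controllable pair $(A,B)$, the critical value $\rho_{\min}$ is the infimum of those $q\in[0,1]$ for which some $P>0$ and $K$ satisfy

$$(1-q)A^\top PA+q(A+BK)^\top P(A+BK)<P.\tag{1}$$

See [3, Theorem 5] for equivalent forms. Call an eigenvalue unstable if its modulus is at least one. Let $M$ be the product of the moduli of the unstable eigenvalues, and let $r(A)$ be the spectral radius. When $r(A)\ge1$,

$$1-r(A)^{-2}\le\rho_{\min}\le1-M^{-2},\tag{2}$$

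with equality on the right if $B$ has rank one [5, Lemma 5.4].

For $n\ge1$ and $\rho\in(0,1)$, let $\mathcal P(n,\rho)$ be the class of controllable plants with $\rho_{\min}\le\rho$ and at most $n$ unstable eigenvalues, counted with multiplicity. The numbers of inputs and of stable modes are arbitrary.

The *cyclic plant* $\mathcal C(n,\rho)$ is defined by

$$Ax+Bu=\big(x(2),\dots,x(n),\;a\,x(1)+u\big),\qquad a=(1-\rho)^{-1/2}.$$

It is controllable, has one input, and has $M=a$. Hence $\rho_{\min}=\rho$, and the plant belongs to $\mathcal P(n,\rho)$.

### A. Main Results

The first result is the worst-case counterpart of the condition in [1].

**Theorem 1.** Let $p\in(0,1)$. The Bernoulli$(p)$ schedule secures every plant in $\mathcal P(n,\rho)$ if and only if

$$\rho<\frac1{m+1}\qquad\text{and}\qquad p(1-p)^{mn}>\rho(1-\rho)^m.\tag{3}$$

If (3) holds, a controller $u_t=Kx_t$ suffices for each plant. If it fails, the schedule is defeated on $\mathcal C(n,\rho)$.

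**Proof:** See Section IV. ∎

Changing the law of the schedule can improve the best Bernoulli guarantee by at most a constant factor.

**Theorem 2.**

(a) If $\rho\le1/(e(mn+1))$, the Bernoulli schedule with $p=1/(mn+1)$ secures every plant in $\mathcal P(n,\rho)$.

(b) If $m=1$ and $\rho\ge7/n$, every exogenous schedule is defeated on $\mathcal C(d,\rho)$ for some $d\le n$.

(c) If $m\ge2$ and $\rho\ge2/(mn)$, every exogenous schedule is defeated on $\mathcal C(n,\rho)$.

**Proof:** See Section V-C. ∎

In part (b), the plant may depend on the schedule. The next result fixes the plant first.

**Theorem 3.** Some exogenous schedule secures $\mathcal C(n,\rho)$ if and only if

$$1-\rho>m\big(1-(1-\rho)^n\big).\tag{4}$$

If (4) fails, a single timing attacker defeats all exogenous schedules on this plant.

**Proof:** See Sections V-B and VI-A. ∎

For $m=1$, condition (4) reads $\rho<(1-\rho)^n$, and its threshold is asymptotic to $(\ln n)/n$. The restriction to exogenous schedules is essential.

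**Theorem 4.** Let $\rho<1/(m+1)$. For every $n$, the plant $\mathcal C(n,\rho)$ is secured by a transmitter that uses only private randomness and the past deliveries.

**Proof:** See Section VI-B. ∎

## III. System Modeling under Worst-Case Attacks

### A. Reduction to Deterministic Attackers

For a gain $K$, let

$$\Phi(T,\tau)=(A+\delta_{T-1}BK)\cdots(A+\delta_\tau BK),\qquad\Phi(\tau,\tau)=I.$$

**Lemma 5.** Let $\alpha_t$ be a function of $\delta^{t-1}$ and an independent private seed. This includes exogenous schedules. Suppose there are $c<\infty$ and $\theta\in(0,1)$ such that every deterministic timing attacker gives

$$\mathbb E\|\Phi(T,\tau)\|^2\le c\,\theta^{T-\tau}\qquad(0\le\tau\le T).\tag{5}$$

Then the plant is secured with $u_t=Kx_t$.

**Proof:** Take any attacker, and condition on its seed and on the whole noise sequence. By induction, $x_t$ and $\beta_t$ become functions of $\alpha^{t-1}$. The attacker thus acts as a deterministic timing attacker, while the law of the transmitter's seed is unchanged. Therefore

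$$\mathbb E|\Phi(T,\tau+1)v_\tau|^2\le c\,\theta^{T-\tau-1}\operatorname{tr}\Sigma_v.$$

Apply the triangle inequality in $L^2$ to $x_T=\Phi(T,0)x_0+\sum_{\tau<T}\Phi(T,\tau+1)v_\tau$. It bounds $\mathbb E|x_T|^2$, and hence $J$, uniformly. ∎

Given the past, a deterministic timing attacker has a fixed set of at most $m$ slots in which it will fire as long as no transmission has intervened. We call this set its *plan*. The next transmission collides exactly when it falls in the plan.

### B. Phases of the Cyclic Plant

Write $z=1-\rho=a^{-2}$, and let $\lambda>0$ be the least eigenvalue of $\Sigma_v$. The *phase* of slot $t$ is $t\bmod n$. For $-1\le\tau<T$, let $N_i(\tau,T)$ count the phase-$i$ slots strictly between $\tau$ and $T$. Let $D_i(\tau,T)$ be the event that none of them has a delivery. Note that

$$\left|N_i(\tau,T)-\frac{T-\tau}n\right|\le1.\tag{6}$$

**Lemma 6.** Consider $\mathcal C(n,\rho)$.

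(a) For an exogenous schedule, a timing attacker, any controller and any phase $i$,

$$\mathbb E\big[|x_T|^2\mid\alpha,\beta\big]\ge\lambda\sum_{\tau=0}^{T-1}z^{-N_i(\tau,T)}\mathbf 1_{D_i(\tau,T)}.$$

(b) A transmitter as in Lemma 5 secures the plant if, for some $c<\infty$ and $\theta\in(0,1)$,

$$\mathbb P(D_i(\tau,T))\le c\,(\theta z)^{N_i(\tau,T)}$$

for all $i,\tau,T$ and all deterministic timing attackers.

**Proof:** Let $y^i_t=x_t(j)$, where $j\equiv i-t+1\pmod n$. Then

$$y^i_{t+1}=\begin{cases}a\,y^i_t+\delta_tu_t+v^i_t,&t\equiv i,\\ y^i_t+v^i_t,&t\not\equiv i,\end{cases}$$

where $v^i_t$ is a coordinate of $v_t$.

In (a), the pair $(\alpha,\beta)$ is independent of the noise. Condition on it. Let $\ell$ be the last phase-$i$ delivery before $T$, with $\ell=0$ if there is none. For $\tau\ge0$, the event $D_i(\tau,T)$ holds exactly when $\tau\ge\ell$. Moreover,

$$y^i_T=Y+\sum_{\tau=\ell}^{T-1}a^{N_i(\tau,T)}v^i_\tau,$$

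where $Y$ is a function of $v_0,\dots,v_{\ell-1}$. The terms are orthogonal, which proves (a).

For (b), use $u_t=-a\,x_t(1)$. A phase-$i$ delivery then erases the old value of $y^i$, so

$$\|\Phi(T,\tau+1)\|^2=\max_i z^{-N_i(\tau,T)}\mathbf 1_{D_i(\tau,T)}.$$

Its expectation is at most $c\sum_i\theta^{N_i(\tau,T)}$. Now use (6) and Lemma 5. ∎

## IV. Exact Condition for Bernoulli Transmission

Put $\pi=p(1-p)^{mn}$ and $\phi(x)=x(1-x)^m$. On $[0,1]$, the function $\phi$ increases up to its maximum at $1/(m+1)$. Since $0<\pi\le\phi(p)$, there is a unique

$$\bar\rho\in\left(0,\tfrac1{m+1}\right]\quad\text{with}\quad\phi(\bar\rho)=\pi,$$

and $\bar\rho\le p$. Condition (3) is equivalent to $\rho<\bar\rho$.

### A. Sufficiency

The key step limits the share of a linear system's output energy that can lie in $m$ slots. Its proof uses a determinant identity familiar from single-input mean-square stabilization (cf. [4]).

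**Lemma 7.** Let $F$ be a real square matrix with $r(F)<1$. For any matrix $H$, vector $x$, and set $S\subset\mathbb Z_{\ge0}$ with $|S|\le m$,

$$\sum_{k\notin S}|HF^kx|^2\ge(\det F)^{2m}\sum_{k\ge0}|HF^kx|^2.$$

**Proof:** Let $h^\top$ be a nonzero row of $H$, and put $O=\sum_{k\ge0}(F^k)^\top hh^\top F^k$. Then $O-hh^\top=F^\top OF$. If $O>0$, taking determinants gives $1-h^\top O^{-1}h=(\det F)^2$. By Cauchy–Schwarz,

$$(h^\top x)^2\le\big(1-(\det F)^2\big)\,x^\top Ox.\tag{7}$$

If $O$ is singular, its kernel is $F$-invariant and is annihilated by $h^\top$. Apply the same argument on the quotient by this kernel. Passing to the quotient removes eigenvalues of modulus less than one and cannot decrease $|\det F|$. Hence (7) still holds.

Let $w_k=|HF^kx|^2$. Applying (7) to $F^kx$ and summing over the rows gives

$$w_k\le\big(1-(\det F)^2\big)\sum_{j\ge k}w_j.$$

Delete the indices of $S$ in increasing order. When $k$ is deleted, all indices $j\ge k$ are still present. Each deletion therefore leaves at least a fraction $(\det F)^2$ of the remaining sum. ∎

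Now let $\rho<\bar\rho$ and take a plant in $\mathcal P(n,\rho)$. If it is stable, $K=0$ suffices. Otherwise set $\kappa=(1-p)^nM^2$. From (2) and $\rho_{\min}<\bar\rho\le p$,

$$(1-p)\,r(A)^2<1,\qquad p\kappa^m\ge\frac{\pi}{(1-\rho_{\min})^m}>\rho_{\min}.$$

Thus (1) has a solution for some $q<p\kappa^m$. With $V(x)=x^\top Px$, it implies

$$(1-q)V(Ax)+q\min_uV(Ax+Bu)<V(x)\qquad(x\ne0).\tag{8}$$

*Removing the stable modes.* Choose coordinates in which $A=\operatorname{diag}(A_u,A_s)$ separates the unstable and stable eigenvalues. The positive definite form $V_u(x_u)=\min_{x_s}V(x_u,x_s)$ satisfies (8) for the unstable block, as one sees by evaluating (8) at the minimizing $x_s$.

Under a gain that uses only $x_u$, the other block is a stable filter with input bounded by a multiple of $|x_u|$. So (5) for the unstable block implies (5) for the whole plant, with other constants. We may therefore assume that $A$ has order at most $n$ and $|\det A|=M$.

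*The gain.* Let $u=Kx$ attain the minimum in (8), and write

$$V(Ax)-V((A+BK)x)=|Hx|^2.$$

Choose $\eta>1$ and $\varepsilon>0$ such that $(1-p)\eta^2r(A)^2<1$ and

$$V(\eta Ax)-q|\eta Hx|^2\le(1-\varepsilon)V(x)\quad\text{for all }x.$$

Fix a deterministic timing attacker, a time $\tau$ and a vector $x$. The sequence $\zeta_t=\eta^{t-\tau}\Phi(t,\tau)x$ satisfies

$$V(\zeta_{t+1})\le(1-\varepsilon)V(\zeta_t)+(q-\delta_t)|\eta H\zeta_t|^2.\tag{9}$$

*One round.* Divide the slots from $\tau$ onward into rounds, each ending with a transmission. Condition on the past at the first slot $t$ of a round. The round ends in slot $t+k$ with probability $p(1-p)^k$. Let $t+S$ be the attacker's plan, and put $w_k=|\eta H(\eta A)^k\zeta_t|^2$.

No input is applied before the last slot of the round. The expected sum of the last term of (9) over the round is therefore

$$q\sum_{k\ge0}(1-p)^kw_k-p\sum_{k\notin S}(1-p)^kw_k.\tag{10}$$

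The matrix $F=\eta\sqrt{1-p}\,A$ has $r(F)<1$ and $(\det F)^2\ge\kappa$. Both series converge. By Lemma 7 and $q<p\kappa^m$, expression (10) is at most zero.

Summing (9) over the rounds gives $\varepsilon\sum_{t\ge\tau}\mathbb EV(\zeta_t)\le V(x)$. In particular,

$$\mathbb EV(\Phi(T,\tau)x)\le\varepsilon^{-1}\eta^{-2(T-\tau)}V(x).$$

Summing over a basis of vectors $x$ yields (5). Lemma 5 completes the proof of sufficiency.

### B. Necessity

Consider $\mathcal C(n,\rho)$ and fix a phase $i$. After each $t_k$, let the attacker's plan be the next $m$ slots of phase $i$.

A phase-$i$ slot $t$ then has a delivery exactly when $t\ge mn$ and the event

$$E_t=\{\alpha_{t-mn}=\dots=\alpha_{t-1}=0,\ \alpha_t=1\}$$

occurs. This event has probability $\pi$. It excludes $E_{t-n},\dots,E_{t-mn}$, and it is independent of the family $\{E_{t-jn}:j>m\}$.

Let $f_k$ be the probability that none of $k$ consecutive such events occurs, with $f_k=1$ for $k\le0$. These properties give

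$$f_k=f_{k-1}-\pi f_{k-m-1}\qquad(k\ge1).$$

This is the recursion for Shearer's extremal configuration in the local lemma [11], and the usual induction applies.

Put $\mu=1-\bar\rho$, so that $\pi=(1-\mu)\mu^m$. If $f_j\ge\mu f_{j-1}$ for all $j<k$, then

$$f_k\ge(1-\pi\mu^{-m})f_{k-1}=\mu f_{k-1}.$$

Hence $f_k\ge\mu^k$, and

$$\mathbb P(D_i(\tau,T))\ge\mu^{N_i(\tau,T)}.\tag{11}$$

If (3) fails, then $\mu\ge z$. Lemma 6(a) now gives $\mathbb E|x_T|^2\ge\lambda T$ for every controller, so $J=\infty$. This completes the proof of Theorem 1.

Without preview, the failure does not require an exact eigenvalue cycle.

**Theorem 8.** Let $n\ge2$ and $\rho>\bar\rho$. There are a timing attacker and an open neighborhood of $\mathcal C(n,\rho)$, among single-input plants of order $n$, on which the Bernoulli$(p)$ schedule gives $J=\infty$ for every controller without preview.

**Proof:** See the Appendix. ∎

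## V. Attack Strategies against Arbitrary Schedules

### A. Attacking a Random Phase

To get past an attacker who guards one phase, the transmitter must sometimes stay silent for a full period. That silence costs time for all $n$ phases, but the frame that ends it serves only one. The next lemma quantifies this loss.

**Lemma 9.** Let $\sigma:\mathbb Z_{>0}\to(0,1]$ satisfy

$$\sum_{j\ge0}\sigma(s+jn)\le m\qquad(s=1,\dots,n).\tag{12}$$

There is a timing attacker such that, on $\mathcal C(n,\rho)$, every exogenous schedule and every controller satisfy

$$\mathbb E\big[|x_T|^2\mid\alpha\big]\ge\lambda z\sum_{\substack{k\ge0\\ t_k<T-1}}\Bigg(z^{-(T-1-t_k)}\prod_{l:\,t_k<t_l<T}\sigma(g_l)\Bigg)^{1/n}.\tag{13}$$

**Proof:** The attacker draws a uniform phase $i$ once. After $t_k$, let $s\in\{1,\dots,n\}$ satisfy $t_k+s\equiv i$. It chooses a fresh random plan that contains slot $t_k+s+jn$ with probability $\sigma(s+jn)$.

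Systematic sampling [12] provides such a plan. Place half-open intervals of lengths $\sigma(s),\sigma(s+n),\dots$ end to end in $[0,m]$. Draw $U$ uniformly from $[0,1)$, and select the intervals that contain one of $U,U+1,\dots,U+m-1$. At most $m$ are selected, each with probability equal to its length.

Given $\alpha$ and $i$, the phase-$i$ transmissions $t_l$ collide independently with probabilities $\sigma(g_l)$. Hence

$$\mathbb P\big(D_i(t_k+1,T)\mid\alpha,i\big)\ge\prod_{\substack{l:\,t_k<t_l<T\\ t_l\equiv i}}\sigma(g_l).$$

By the inequality of arithmetic and geometric means, the average of the right side over $i$ is at least $\big(\prod_{l:\,t_k<t_l<T}\sigma(g_l)\big)^{1/n}$. Keep the terms $\tau=t_k+1$ in Lemma 6(a) and apply (6). ∎

### B. Schedules Tuned to the Plant

Suppose (4) fails, that is, $z/(1-z^n)\le m$. Set

$$\sigma(s+jn)=z^{1+jn}\qquad(1\le s\le n,\ j\ge0).$$

Then (12) holds and $\sigma(g)\ge z^g$. The gaps in the $k$th product of (13) sum to at most $T-1-t_k$, so every summand is at least one.

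If there are infinitely many transmissions, the number of summands tends to infinity with $T$. If there are finitely many, the last summand tends to infinity. By Fatou's lemma, $\mathbb E|x_T|^2\to\infty$. The attacker does not depend on the law of the schedule. This proves the negative part of Theorem 3.

### C. One Schedule for the Whole Class

We now prove Theorem 2.

For (a), the choice $p=1/(mn+1)$ gives $p(1-p)^{mn}>1/(e(mn+1))\ge\rho$. Also $\rho<1/(m+1)$, so Theorem 1 applies.

For (c), use $e^{-x}\le1-x/2$ on $[0,1]$. It gives $(1-\rho)^n\le e^{-2/m}\le1-1/m$, so (4) fails.

For (b), we show that a schedule cannot be matched to many periods at once. Let $I$ be the set of integers in $(n/2,n]$, so $|I|\ge n/2$. For $d\in I$ and $1\le s\le d$, define

$$\sigma_d(s)=e^{-s/n},\qquad\sigma_d(s+jd)=\frac sn\,2^{-j-1}\quad(j\ge1).$$

Since $e^{-s/n}+s/(2n)\le1$, condition (12) holds with period $d$ and budget one. We claim that

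$$\frac1{|I|}\sum_{d\in I}\ln\frac1{\sigma_d(g)}\le\frac{7g}n\qquad\text{for every }g\ge1.\tag{14}$$

If $d\ge g$, the summand is $g/n$. Otherwise write $g=s+jd$ with $1\le s\le d$. Then $1\le j<2g/n$, and the summand is

$$(j+1)\ln2+\ln\frac ns\le(4\ln2)\frac gn+\ln\frac ns.$$

For fixed $j$, distinct values of $d$ give distinct values $s=g-jd$ in $\{1,\dots,n\}$. Their terms $\ln(n/s)$ therefore sum to at most $\ln(n^n/n!)\le n$. There are fewer than $2g/n$ values of $j$, so all these terms together sum to at most $2g$. The average in (14) is thus at most $(4\ln2+4)g/n<7g/n$.

The gaps with $t_l<T$ sum to at most $T$. By (14), for each $T$ some $d\in I$ satisfies

$$\mathbb E\sum_{l\ge1:\,t_l<T}\ln\frac1{\sigma_d(g_l)}\le\frac{7T}n.$$

One value of $d$ does so for infinitely many $T$. Apply Lemma 9 to $\mathcal C(d,\rho)$, keep the term $k=0$, and use Jensen's inequality. For those $T$,

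$$\mathbb E|x_T|^2\ge\lambda z\exp\left[\frac Td\left(\ln\frac1z-\frac7n\right)\right].$$

Since $\ln(1/z)>\rho\ge7/n$, the right side grows exponentially. Hence $J=\infty$, which completes the proof of Theorem 2.

## VI. Transmission Policies for the Cyclic Plant

### A. An Optimal Exogenous Schedule

Assume (4). We count words whose symbols have unequal durations, as in Shannon's noiseless channel [13]. Choose an integer $b$ such that

$$Z=\sum_{j=0}^bz^{1+jn}>m.$$

Give the word $w=(j_1,\dots,j_k)\in\{0,\dots,b\}^k$ the duration $L(w)=\sum_l(1+j_ln)$. Then $\sum_wz^{L(w)}=Z^k$, and there are at most $kb+1$ possible durations. For large $k$, the set $W$ of words of some one duration $L$ therefore satisfies $|W|z^L>m^k$. Write

$$m^k/|W|=(\theta z)^L,\qquad\theta\in(0,1).$$

The schedule consists of independent blocks. In each block, draw $n$ independent uniform words $w^i=(j^i_1,\dots,j^i_k)$ from $W$, for $i=0,\dots,n-1$. Use the gaps

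$$1+nj^0_1,\ \dots,\ 1+nj^{n-1}_1,\ \ 1+nj^0_2,\ \dots,\ 1+nj^{n-1}_k.$$

Every block lasts $nL$ slots. Every gap is congruent to one modulo $n$ and $t_0=-1$, so the gaps taken from $w^i$ end in phase $i$.

Fix a deterministic timing attacker and a phase $i$. Condition on the earlier blocks and on the other $n-1$ words of the current block. The attacker's plan for the $l$th gap of $w^i$ is determined by $j^i_1,\dots,j^i_{l-1}$. It causes a collision for at most $m$ values of $j^i_l$.

Thus at most $m^k$ words make all $k$ phase-$i$ transmissions collide. The conditional probability that the block has no phase-$i$ delivery is at most $(\theta z)^L$.

At least $N_i(\tau,T)/L-2$ whole blocks lie strictly between $\tau$ and $T$. Therefore

$$\mathbb P(D_i(\tau,T))\le(\theta z)^{N_i(\tau,T)-2L}.$$

Lemma 6(b) completes the proof of Theorem 3.

### B. A Policy with Collision Feedback

Let $\rho<p=1/(m+1)$. The transmitter serves the phases in cyclic order. While serving phase $i$, it sends only in phase-$i$ slots, independently with probability $p$. It moves to the next phase after a delivery.

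Choose $\eta$ with $1/z<\eta<1/(1-p)$, and put $\vartheta=(1-p)\eta<1$. Fix a deterministic timing attacker and condition on the past at the start of any slot. Let $h$ count the slots of the served phase up to and including the next transmission. Then

$$\eta^j\,\mathbb P(h=j)=\frac p{1-p}\,\vartheta^j=\frac{\vartheta^j}m\qquad(j\ge1).$$

In particular, $\mathbb E\eta^h<\infty$. At most $m$ values of $h$ lead to a collision, so $\mathbb E[\eta^h;\text{collision}]\le\vartheta$.

Let $X$ count the slots of the served phase until the service ends. Summing over the number of collisions gives

$$\mathbb E[\eta^X\mid\text{past}]\le c_1:=\frac{\mathbb E\eta^h}{1-\vartheta}.$$

Starting from slot $\tau+1$, let $X_1,\dots,X_n$ be these counts for the current service and the next $n-1$ services. Every phase has a delivery by slot $\tau+n\sum_lX_l$. By (6), the event $D_i(\tau,T)$ implies $\sum_lX_l\ge N_i(\tau,T)-1$. Markov's inequality gives

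$$\mathbb P(D_i(\tau,T))\le c_1^n\,\eta^{\,1-N_i(\tau,T)}.$$

Since $1/\eta<z$, Lemma 6(b) proves Theorem 4.

## VII. Application to the Choice of Transmission Policy

The table lists thresholds on $\rho_{\min}$ for $m=1$. The first row concerns the equilibrium attack of [1]. The other rows hold against all attackers.

| Policy and plants | $n=1$ | $n=2$ | $n=3$ | $n=5$ | $n=10$ |
|---|---|---|---|---|---|
| Condition of [1], best $p$ | 0.250 | 0.250 | 0.250 | 0.250 | 0.250 |
| Best Bernoulli schedule, whole class (exact) | 0.500 | 0.181 | 0.120 | 0.072 | 0.036 |
| Best exogenous schedule, cyclic plant (exact) | 0.500 | 0.382 | 0.318 | 0.245 | 0.165 |
| Collision feedback, cyclic plant (sufficient) | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |

With one unstable mode, the range given in [1] doubles even against the stronger attacker. With more modes the comparison reverses. Both $\mathcal C(2,0.2)$ and $\mathcal C(5,0.246)$ satisfy $p(1-p)>\rho_{\min}$ at $p=1/2$. Yet every Bernoulli schedule is defeated on the first, and every exogenous schedule is defeated on the second.

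The cruise control model of [1] has two eigenvalues at one and $\rho_{\min}=0$. By Theorem 1, every $p\in(0,1)$ secures it against any fixed budget.

Faster sampling is suggested in [1] for plants that fail the stability condition. Theorem 2(a) says how fast is enough. Suppose a continuous-time plant has $n$ eigenvalues in the closed right half-plane, with real parts summing to $\Lambda>0$. If sampling with period $\Delta$ gives a controllable pair, (2) yields $\rho_{\min}\le2\Lambda\Delta$. It therefore suffices to take

$$p=\frac1{mn+1},\qquad\Delta\le\frac1{2e\Lambda(mn+1)}.$$

## VIII. Conclusion

Against attackers with $m$ attempts per message, the best guarantee on $\rho_{\min}$ that one exogenous schedule can give for all controllable plants with at most $n$ unstable modes has order $1/(mn)$. Bernoulli transmission attains this order, and (3) describes its range exactly.

Two questions remain open. For $m=1$ and exogenous schedules tuned to each plant, our bounds place the worst-case threshold between the orders $1/n$ and $(\ln n)/n$. We also do not know whether feedback in the transmission policy gives a guarantee independent of $n$ for all plants, as it does for the cyclic one.

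## Appendix: Proof of Theorem 8

Divide time into blocks of $T$ slots. At the start of a block, the attacker tosses a fair coin. On heads, it draws a uniform phase and uses the attack of Section IV-B. On tails, it draws uniformly from the finitely many deterministic timing attacks on $T$ slots. It repeats this with fresh randomness as long as each block ends with a transmission, and otherwise stops firing. Thus it respects the budget. Within an attacked block, every history $(\alpha,\beta)$ that respects the budget has positive probability.

First consider one block without noise. Let $\mathbf u$ list the inputs chosen at all such histories of length less than $T$. Then

$$G_{A,B}(x_0,\mathbf u)=\mathbb E\big[\alpha_{T-1}|x_T|^2\big]$$

is a quadratic form in finitely many variables, with coefficients continuous in $(A,B)$.

For the cyclic plant, $G$ is positive definite. Indeed, suppose $G(x_0,\mathbf u)=0$. The history with a collision in every slot gives $A^Tx_0=0$, so $x_0=0$. If $\mathbf u\ne0$, take a shortest history at which the input $u$ is nonzero, and let $t$ be its length. Extend it by one delivery and then by collisions only. This gives $x_T=A^{T-1-t}Bu\ne0$ with $\alpha_{T-1}=1$, a contradiction.

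Under the attack on phase $i$, inequality (11) implies

$$\mathbb P\big(D_i(-1,T),\ \alpha_{T-1}=1\big)\ge p^2\mu^{N_i(-1,T)}.$$

To see this when $T-1\not\equiv i$, intersect $D_i(-1,T-1)$ with $\{\alpha_{T-1}=1\}$. When $T-1\equiv i$, intersect $D_i(-1,T-2)$ with $\{\alpha_{T-2}=\alpha_{T-1}=1\}$. The first of these two frames is not in phase $i$, because $n\ge2$, and the second collides.

On $D_i(-1,T)$ we have $y^i_T=a^{N_i(-1,T)}y^i_0$. Since $\mu>z$, a large enough $T$ gives

$$G(x_0,\mathbf u)\ge\frac{p^2}{2n}\left(\frac\mu z\right)^{\lfloor T/n\rfloor}|x_0|^2\ge3|x_0|^2.$$

Hence $G-2|x_0|^2\ge G/3$ is positive definite. By continuity, $G_{A,B}-2|x_0|^2$ stays positive definite on a neighborhood of the cyclic plant.

Now restore the noise, which is independent of $(\alpha,\beta)$. Conditional on the past and on the block's $(\alpha,\beta)$, the mean state follows the noiseless dynamics. Without preview, each mean input depends only on the earlier part of the history. Jensen's inequality therefore gives $\mathbb E[\alpha_{T-1}|x_T|^2]\ge2|x_0|^2$ in every attacked block, with time measured from the start of that block.

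It follows that

$$Y_k=\mathbb E\Big[|x_{kT}|^2\prod_{j=1}^k\alpha_{jT-1}\Big]$$

satisfies $Y_{k+1}\ge2Y_k$. Also $Y_1\ge p\operatorname{tr}\Sigma_v>0$. Thus $\mathbb E|x_{kT}|^2$ grows at least exponentially, and $J=\infty$. ∎
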